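# A Short Proof That Time-Decaying Influence Is Submodular

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohsaka, Yamaguchi, Kakimura, and Kawarabayashi introduced a cascade model in which each edge has a random delay and a success probability that is nonincreasing in the arrival time. Their main theorem states that the expected number of activated vertices is a monotone submodular function of the seed set. We prove this theorem by a single induction that compares three runs of the process across one edge. The proof needs no auxiliary graph and no description of the activated vertices by paths, and it allows arbitrary nonnegative delay distributions. A short coupling then gives the corresponding theorem for their linear threshold model with nonincreasing edge weights.

## 1 Introduction

A word-of-mouth campaign must decide whom to approach first [3]. Kempe et al. [6] formalized this decision as *influence maximization*: choose $k$ seeds in a network so that the expected number $\sigma$ of eventually active vertices is as large as possible. In the *independent cascade (IC)* and *linear threshold (LT)* models, $\sigma$ is monotone and submodular. Greedy selection with access to the values of $\sigma$ therefore achieves the ratio $1-1/e$ [9].

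Ohsaka et al. [10] extended these properties to *time-varying (TV)* models, in which influence takes time to travel and weakens as the campaign ages. This paper gives a simpler proof of their result.

*The Difficulty.* The classical proof decides in advance which edges are live, and then counts the vertices reachable from the seeds. Under decay, whether an edge works depends on when it is tried, and this depends on the seeds. Ohsaka et al. accordingly construct a separate graph for each seed set.

*The Simplification.* Submodularity can be proved without determining which vertices become active. Fix the randomness, and suppose that the seed sets satisfy $A\subseteq B\cup C$. Then the run from $A$ can never get ahead of both other runs, because each of its successful attempts is made at least as early in one of them, and an earlier attempt is at least as strong. Monotonicity and submodularity both follow from this observation.

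### 1.1 Contributions

The two theorems below are due to Ohsaka et al. [10]. Our contribution is their proofs, which rely on no cited result.

- **Time-varying IC model (Sect. 3):** For nonincreasing edge probabilities and nonnegative delays, we derive monotonicity and submodularity from one inequality between activation times (Lemma 1).
- **Time-varying LT model (Sect. 4):** For nonincreasing weights whose sum into each vertex is at most one, we represent the threshold process as a cascade with dependent random choices. The same inequality then applies unchanged.

## 2 Related Work

Fixing the randomness and then averaging is the method of Kempe et al. [6]. Gomez-Rodriguez and Schölkopf [4] and Chen et al. [1] applied it to models with delays and a common deadline. They identify the active vertices as the endpoints of sufficiently short paths.

The closest work is [10], from which we borrow the sampling of a delay and a uniform number for every edge. There, a Dijkstra-type procedure builds a seed-dependent graph from the sample. The main theorem is reduced to a lemma about the number of vertices in this graph, whose proof is deferred to a full version. A later passage [10, proof of Lemma 2] asserts that a vertex is activated exactly when some path from a seed crosses each of its edges in time.

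The shortest earlier route known to us is to verify that assertion and then argue as in [1]. This takes one induction to extract a path from a run and another to replay a path in a run. Our proof merges the two into a single step, so that neither the paths nor the graph need to be defined. We have not seen the full version of [10]. A project report [8] also lists a submodularity proof for a related model, but we know only its table of contents. Our comparison does not cover those two texts.

Two further ideas are known in other settings. Our inclusion (2) is equivalent to *additivity* in the sense of Harris [5], and Lou et al. [7] used additivity to prove submodularity in a non-progressive model. The principle that starting earlier cannot hurt is the FIFO property of time-dependent networks [2].

For the LT model, letting each vertex select at most one incoming edge is due to Kempe et al. [6], and Chen et al. [1] adapted it to delays. We use the same device with selection intervals that shrink over time.

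## 3 Time-Varying IC Model

### 3.1 Model Definition

Let $G=(V,E)$ be a finite directed graph. Every edge $e$ has a delay distribution $f_e$ on $[0,\infty)$ and a nonincreasing function $p_e:[0,\infty)\to[0,1]$. The distribution may have atoms, including one at zero, and $p_e$ need not be continuous.

The *TV-IC process* from a seed set $A\subseteq V$ starts by activating $A$ at time $0$. Active vertices stay active. A vertex $u$ activated at time $t$ sends one *attempt* along each edge $e=(u,v)$. The attempt arrives at time $s=t+d_e$, where $d_e$ is drawn independently from $f_e$. If $v$ is already active, the attempt is discarded. Otherwise it activates $v$ at time $s$ with probability $p_e(s)$, using an independent coin.

Pending attempts are handled one at a time, earliest arrival first. We break ties by a fixed order on $E$; the remark in Sect. 3.4 shows that this choice is immaterial. Each edge carries at most one attempt, so the process terminates. We write $\sigma(A)$ for the expected number of vertices that are active at the end.

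### 3.2 Examples

Both examples use the path $u\to v\to w$ with unit delays.

**Example 1 (Activation is not reachability).** On both edges, let $p_e(s)=1$ for $s\le1$ and $p_e(s)=0$ afterwards. The seed $u$ activates $v$, and the seed $v$ activates $w$, but the seed $u$ does not activate $w$. Since reachability is transitive, no seed-independent graph on $V$ describes this process by reachability.

**Example 2 (The decay assumption cannot be dropped).** Let $p_{uv}\equiv1$, and let $p_{vw}(s)$ be $0$ for $s<2$ and $1$ for $s\ge2$. Then $\sigma(\{u,v\})=2$, while $\sigma(\{u\})=\sigma(\{u,w\})=\sigma(\{u,v,w\})=3$. Adding $v$ to $\{u\}$ lowers the spread, and adding $w$ helps $\{u,v\}$ more than it helps $\{u\}$. A larger example of this kind appears in [10].

### 3.3 Submodularity of the Influence Spread Function

Write $S+w$ for $S\cup\{w\}$. A function $g:2^V\to\mathbb R$ is *monotone* if $g(S)\le g(T)$ whenever $S\subseteq T$. It is *submodular* if $g(T+w)-g(T)\le g(S+w)-g(S)$ whenever $S\subseteq T$ and $w\notin T$.

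**Theorem 1 ([10, Theorem 1]).** *In the TV-IC model with nonincreasing probabilities $p_e$, the function $\sigma$ is monotone and submodular.*

The plan is to drive the runs from all seed sets by the same random numbers, and then to compare the run from $T+w$ with the runs from $T$ and $S+w$.

### 3.4 Proof of Theorem 1

Draw all delays $d_e$ in advance, together with numbers $x_e$ uniform in $[0,1]$, all independent. Decide the attempts by the following rule:

$$
\text{an attempt along } e \text{ that reaches an inactive vertex at time } s \text{ succeeds iff } x_e<p_e(s). \tag{1}
$$

The number $x_e$ is inspected at most once, so it is still uniform, conditionally on the past, when it is inspected. Hence (1) implements the TV-IC process for every seed set.

Now fix any values of the $d_e$ and $x_e$. Let $t_A(v)$ be the activation time of $v$ in the run from $A$, with $t_A(v)=\infty$ if $v$ is never activated. Put $R(A)=\{v : t_A(v)<\infty\}$.

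**Lemma 1.** *If $A\subseteq B\cup C$, then $\min\{t_B(v),t_C(v)\}\le t_A(v)$ for every vertex $v$.*

*Proof.* Only $v\in R(A)$ matters, and we use induction on the order of activation in the run from $A$. If $v\in A$, both sides are $0$. Otherwise $v$ is activated along an edge $e=(u,v)$ by a previously activated vertex $u$. By induction and the symmetry between $B$ and $C$, we may assume $t_B(u)\le t_A(u)$. Since $p_e$ is nonincreasing,

$$
x_e<p_e\bigl(t_A(u)+d_e\bigr)\le p_e\bigl(t_B(u)+d_e\bigr).
$$

In the run from $B$, the attempt along $e$ therefore activates $v$ unless $v$ is already active. In both cases $t_B(v)\le t_B(u)+d_e\le t_A(u)+d_e=t_A(v)$. $\square$

*Proof of Theorem 1.* By Lemma 1,

$$
A\subseteq B\cup C\quad\Longrightarrow\quad R(A)\subseteq R(B)\cup R(C). \tag{2}
$$

Let $S\subseteq T$ and $w\notin T$. Taking $(A,B,C)=(S,T,T)$ gives $R(S)\subseteq R(T)$, so $R$ is monotone. Taking $(A,B,C)=(T+w,\,T,\,S+w)$ then gives

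$$
R(T+w)\setminus R(T)\ \subseteq\ R(S+w)\setminus R(T)\ \subseteq\ R(S+w)\setminus R(S).
$$

As $R$ is monotone, the sizes of the two outer sets are the marginal gains of $w$ at $T$ and at $S$. Thus $A\mapsto|R(A)|$ is monotone and submodular. Both inequalities are preserved by taking expectations, and $\sigma(A)=\mathbb E|R(A)|$. $\square$

*Remark.* The expectation is well defined, because a run is determined by finitely many comparisons between Borel functions of the $d_e$ and $x_e$. Also, the proof of Lemma 1 remains valid if the runs break ties differently. The case $A=B=C$ then shows that activation times do not depend on the tie-breaking rule.

## 4 Time-Varying LT Model

In the *TV-LT model*, every edge $e$ has a delay distribution as before and a nonincreasing weight function $q_e:[0,\infty)\to[0,1]$. For each vertex $v$, the values $q_e(0)$ on the edges entering $v$ sum to at most $1$. Each vertex draws an independent threshold $\theta_v$ uniformly from $[0,1]$.

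Attempts are sent and handled as in Sect. 3.1. An attempt along $e$ that reaches an inactive vertex $v$ at time $s$ adds $q_e(s)$ to the total received by $v$. It activates $v$ if this total now exceeds $\theta_v$. Since the weights are nonnegative, adding simultaneous arrivals one at a time does not change the activation times. Again $\sigma(A)$ denotes the expected final number of active vertices.

**Theorem 2 ([10, Theorem 2]).** *In the TV-LT model with nonincreasing weights $q_e$ whose sum into each vertex is at most one, the function $\sigma$ is monotone and submodular.*

Section 3.4 proved that $|R(\cdot)|$ is monotone and submodular for every fixed choice of the numbers $x_e$. We may therefore choose these numbers dependently.

For each vertex $v$, place disjoint intervals $[b_e,\,b_e+q_e(0))$ in $[0,1]$, one for each edge $e$ entering $v$. Draw $y_v$ uniformly from $[0,1]$, independently of the other vertices and of the delays. For $e$ entering $v$, set $x_e=y_v-b_e$ if $y_v\ge b_e$, and $x_e=1$ otherwise. Then

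$$
x_e<q_e(s)\iff y_v\in I_e(s):=[b_e,\,b_e+q_e(s)).
$$

Since $I_e(s)\subseteq I_e(0)$, the intervals of different edges entering $v$ are disjoint, even when taken at different times. Call the process given by rule (1), with these $x_e$ and with $p_e=q_e$, the *interval cascade*.

**Lemma 2.** *For fixed delays and a fixed seed set, the final active sets of the TV-LT process and the interval cascade have the same distribution.*

*Proof.* The *record* of a run lists, in order, the attempts that reach an inactive vertex, each with its edge, arrival time, and outcome. In both processes, the same scheduling rule determines from the record so far which attempt comes next, or that the run ends. Consider any of the finitely many complete records that this rule yields when outcomes are assigned arbitrarily.

A process produces this record exactly when every vertex $v$, presented with the attempts listed for it, responds as listed. This is a condition on $\theta_v$ alone in one process and on $y_v$ alone in the other. In each process, the probability of the record is therefore a product over the vertices, and it suffices to compare the factors.

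Let $(e_1,s_1),\dots,(e_j,s_j)$ be the attempts listed for $v$, where $j\ge0$. Their edges are distinct. Put $Q_i=\sum_{h\le i}q_{e_h}(s_h)$. There are two cases.

- *All attempts fail.* The respective conditions are $\theta_v\ge Q_j$ and $y_v\notin\bigcup_{i\le j} I_{e_i}(s_i)$. Each has probability $1-Q_j$.
- *Only the last attempt succeeds.* The respective conditions are $Q_{j-1}\le\theta_v<Q_j$ and, by disjointness, $y_v\in I_{e_j}(s_j)$. Each has probability $q_{e_j}(s_j)$.

The records thus have the same distribution, and the record determines the final active set. $\square$

*Proof of Theorem 2.* Averaging Lemma 2 over the delays gives $\sigma(A)=\mathbb E|R(A)|$, where $R(A)$ is the final active set of the interval cascade. The $d_e$ and $x_e$ are chosen without reference to $A$. For every such choice, $|R(\cdot)|$ is monotone and submodular by Sect. 3.4. Hence so is $\sigma$. $\square$

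## 5 Conclusions

We proved the submodularity theorems of Ohsaka et al. from one comparison: if two seed sets together contain a third, then their runs together keep pace with its run. The comparison holds for every fixed outcome of the random choices in rule (1). It therefore covers both the independent choices of the TV-IC model and the dependent choices that represent the TV-LT model.
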